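\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cut}{\mathtt{C}}
\newcommand{\rate}{\mathtt{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Er}{\mathcal{E}_r}
\newcommand{\Ew}{\mathcal{E}_w}
\newcommand{\Yd}{Y_{\mathrm{d}}}

\begin{document}

\title{Network Coding with Barely Myopic Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an acyclic network of identical discrete memoryless links and an adversary who reads $z_{ro}$ links, overwrites $z_{wo}$ links, does both on $z_{rw}$ links, and in addition watches \emph{every} link through a noisy tap. Put $z_w=z_{wo}+z_{rw}$. For noiseless links without taps, Li, Bitar, Jaggi and Zhang showed that rate $\cut-z_w$ is achievable when the min-cut $\cut$ exceeds $z_{ro}+2z_w$. We prove that in this regime the capacity of every network is still $\cut-z_w$, in units of the link capacity, under two assumptions: nodes have private randomness, and the input of a link predicts some function of a block of its outputs better in mean square than the tap does. If tap noise and link noise are independent, any tap that can confuse two distinguishable inputs qualifies, even one so accurate that the adversary decodes the message and no secret can be sent. For independent noises, and for binary links with correlated additive noises under a sign condition, our condition is exact: when it fails, some network with min-cut $\cut$ has capacity $(\cut-2z_w)^+$. The main tool is a one-way authentication tag of negligible length that crosses any fixed number of noisy hops and resists forgeries chosen after the taps are seen. Given link names and a fixed bound on the network size, the codes need no knowledge of the topology and run in time polynomial in the block length. Under a connectivity condition, the method also attains the erasure bound for unequal links and corrupted relays, without shared secrets.
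\end{abstract}

\section{Introduction}
\label{sec:intro}

In a coded network the relays mix the packets they receive, which lets a source multicast at the min-cut rate $\cut$~\cite{ACLY,KM,Ho}. Mixing also spreads errors, so an adversary who holds a few links can contaminate everything that reaches a sink. How much rate he can destroy depends on what he knows. Against an \emph{omniscient} adversary who overwrites $z_w$ links, the classical codes achieve $\cut-2z_w$, the Network Singleton Bound~\cite{CY,KK}. If the links are noisy and he also knows the noise, each link can be replaced by a bit pipe of the same capacity~\cite{BEH}.

A \emph{myopic} adversary can be held to half this damage. A line of work~\cite{Jaggi,Yao,Zhang} led to the theorem of Li, Bitar, Jaggi and Zhang~\cite{LBJZ}, which concerns an adversary with $z_{ro}$ read-only, $z_{wo}$ write-only and $z_{rw}$ read-write links. It states that with $z_w=z_{wo}+z_{rw}$, rate $\cut-z_w$ is achievable in any network whenever
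\begin{equation}
\cut>z_{ro}+2z_w. \label{eq:weak}
\end{equation}
On parallel links this threshold cannot be improved~\cite{Zhang}.

In these results, a link that the adversary does not read is invisible to him. The proofs use this in one of two ways. Either a short key reaches the sink in secret, or the adversary is ``sufficiently myopic'' in the sense of~\cite{DJL}, so that exponentially many codewords fit his observation. A real eavesdropper may hear every link, and hear it better than its intended receiver. Suppose each link flips a bit with probability $0.1$, and he has an independent tap on it that flips a bit with probability $10^{-9}$. He can then simulate the input of the sink and decode whatever the sink decodes. No key stays secret, the message is known to him, and neither argument applies.

In this work we show that such an adversary gains nothing from his taps. We keep the three kinds of links of~\cite{LBJZ}, let every link be a discrete memoryless channel of capacity $c$, and give the adversary a tap on all links. Tap noise may be correlated with link noise. Two kinds of taps play a role.
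\begin{itemize}
\item \underline{Blurred taps}: for some input distribution on a block, the input predicts some function of the output better, in mean square, than the tap does.
\item \underline{Sharp taps}: the tap can be degraded so that input and output are independent given it.
\end{itemize}

Our main result is that if the taps are blurred, nodes have private randomness and~\eqref{eq:weak} holds, then every acyclic network has capacity $(\cut-z_w)c$. If the taps are sharp or~\eqref{eq:weak} fails, the worst network with min-cut $\cut$ has capacity $(\cut-2z_w)^+c$. When the two noises are independent, as in the usual myopic models~\cite{Sarwate,DJL}, every tap is of one of the two kinds, and it is blurred as soon as it can confuse two inputs that the link distinguishes. The worst-case capacity is then known for all parameters. In the example above, with $z_{ro}=0$ and $\cut=2z_w+1$, it equals $(z_w+1)c$ for a tap error probability of $10^{-9}$, and $c$ for a tap error probability of $0$. We also find the exact boundary for binary links with correlated noises, under a sign condition. Table~\ref{tab:related} compares these results with earlier ones.

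\begin{table}[htbp]
\centering
\begin{tabular}{|l|l|l|l|l|}
\hline
 & \textbf{Links} & \textbf{View of unread links} & \textbf{Assumption} & \textbf{Rate}\\ \hline
Cai and Yeung~\cite{CY} & Noiseless & Complete & None & $\cut-2z_w$\\ \hline
Tian et al.~\cite{Tian} & Noiseless & Complete & Shared secrets & $\cut-z_w$\\ \hline
Jaggi et al.~\cite{Jaggi} & Noiseless & None & $\cut>z_{ro}+z_{rw}+2z_w$ & $\cut-z_w$\\ \hline
Zhang et al.~\cite{Zhang} & Noiseless, parallel & None & $\cut>z_{ro}+2z_w$ & $\cut-z_w$\\ \hline
Li et al.~\cite{LBJZ} & Noiseless & None & $\cut>z_{ro}+2z_w$ & $\cut-z_w$\\ \hline
\textbf{This work} & Any finite memoryless & Any blurred tap & $\cut>z_{ro}+2z_w$, private coins & $(\cut-z_w)c$\\ \hline
\end{tabular}
\caption{Related works. Noiseless links are normalized to $c=1$.}
\label{tab:related}
\end{table}

As in~\cite{Guruswami,Langberg}, the sink first computes a short list and then prunes it with a short tag. The difficulty is that the adversary knows the message and chooses the false entries of the list \emph{after} watching the tag. An identification code~\cite{AD} does not protect against this. Against an adversary who sees the channel input exactly, Jiang~\cite{Jiang} shortens the tag by interaction, which an acyclic network does not offer. Our tag is sent once and contains nothing secret. It gives the sink a very noisy estimate of each bit of an encoding of the message, with an error that the adversary can barely predict.

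The closest idea that we know is due to Graves, Beemer, Kliewer, Kosut and Yu~\cite{Graves}. They add message-dependent noise to a Gaussian transmission, so that tampering by any observer with a noisy view is detected. Bakshi et al.~\cite{Bakshi} study detection over discrete channels, and show in a binary example that a stochastic encoder defeats any imperfect observer. Their tags are defined for a false message fixed in advance. Both works concern detection on one hop with independent noises. Here errors must be corrected, the noises may be correlated, and the tag must pass through relays that do not know the message and whose transmissions are themselves tapped. Our condition on the tap is a mean-square relative of the non-simulatability condition of Maurer and Wolf~\cite{MW03}.

We extend the result to links of different capacities and to corrupted relays, under a connectivity condition. Tian et al.~\cite{Tian} attain the erasure bound there when the source shares a secret with each node. Sayyari and Langberg~\cite{SL} distribute such secrets in well-connected networks whose unobserved parts are invisible. With blurred taps on all links, secrets may be impossible to distribute, and our tags take their place.

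Three limitations should be stated. For general correlated noises, we do not show that every tap is blurred or sharp. When~\eqref{eq:weak} fails, we determine the capacity only for the worst network. Finally, the constants in our codes are very large, and we make no attempt to reduce them.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Channel Model}
\label{sec:model}

A source Alice sends a message to a sink Bob through a network that is watched and jammed by James.

\noindent\textbf{Notational conventions:}
Logarithms are binary, $[k]=\{1,\dots,k\}$ and $(x)^+=\max\{x,0\}$. A \emph{sign} is an element of $\{\pm1\}$. For a real random variable, $\|F\|=(\E F^2)^{1/2}$. For a function on a finite set, $\|\cdot\|_1$ is the sum of its absolute values. The indicator that the tap output under discussion equals $z$ is written $\one_z$.

\noindent\textbf{Network model:}
The network $\cN$ is a finite directed acyclic graph, possibly with parallel links. Alice has no incoming links and Bob has no outgoing links. The min-cut $\cut$ is the least number of links whose removal separates them. Each link is a memoryless channel $P(y,z|x)$ on finite alphabets, where $x\in\mathcal X$ is sent by the tail, $y\in\mathcal Y$ is meant for the head, and $z\in\mathcal Z$ is the output of the \emph{tap}. The marginal $W(y|x)$ has Shannon capacity $c>0$. Different links have independent noise. Except in Theorems~\ref{thm:tag} and~\ref{thm:general}, all links have the same law.

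\noindent\textbf{Encoder model:}
Alice has one of $2^{n\rate}$ messages $m$. Each link $e$ carries one packet $X_e\in\mathcal X^n$, which produces $(Y_e,Z_e)$. A node transmits after all its incoming packets have been delivered. Its outgoing packets may depend on these and on its own private coins. No two nodes share randomness.

\noindent\textbf{Adversarial model:}
James knows the network, the code and the message, and is computationally unbounded. He chooses the order of transmissions and deliveries, subject to the rule above. He receives $Z_e$ as soon as a packet is sent on $e$, for \emph{every} link $e$. In addition:
\begin{itemize}
\item On up to $z_{ro}$ links he may \emph{read}, that is, learn $X_e$ and $Y_e$.
\item On up to $z_{wo}$ links he may \emph{overwrite}, that is, deliver any element of $\mathcal Y^n$ in place of $Y_e$.
\item On up to $z_{rw}$ links he may do both.
\end{itemize}
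He may select these links adaptively. We write $\Er$ and $\Ew$ for the sets of links that he reads and overwrites, and say that he \emph{touches} the links of $\Er\cup\Ew$. Thus $|\Ew|\le z_w$ and $|\Er\cup\Ew|\le z_{ro}+z_w$.

\noindent\textbf{Code properties:}
Bob estimates $m$ from the packets delivered to him. A rate is \emph{achievable} if there are codes of at least that rate whose error probability, maximized over messages and over James' strategies, is arbitrarily small. The supremum of achievable rates is the capacity $\rate^*(\cN)$. The converses in Theorems~\ref{thm:main} and~\ref{thm:general} hold even for a uniform message that is not revealed to James.

\subsection{Taps and Tags}

\begin{definition}
\label{def:blurred}
The tap of a link is \emph{blurred} if there are an integer $k\geq1$, a distribution of $X^k$ on $\mathcal X^k$ and a function $g:\mathcal Y^k\to\mathbb R$ such that
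\begin{equation}
\big\|\E[g(Y^k)\mid X^k]\big\|>\big\|\E[g(Y^k)\mid Z^k]\big\|. \label{eq:blurred}
\end{equation}
It is \emph{sharp} if $Z$ can be passed through a channel with a finite output $\tilde Z$ so that $\Pr(\tilde z,y|x)=\Pr(\tilde z|x)\,W'(y|\tilde z)$ for some channel $W'$.
\end{definition}

Sharpness says that the intrinsic information~\cite{MW99} between input and output vanishes. Blurredness does not ask that the receiver know anything better than James does. It asks only that the \emph{sender} be better placed than James to guess something about what the receiver got.

\begin{definition}
A \emph{tag} for $\ell$-bit strings on a path of $h$ links consists of $h$ randomized steps and a test. The first step maps a string $m$ to the input of the first link. For $i>1$, the $i$-th step maps the output of link $i-1$ to the input of link $i$. The test takes the output of the last link and a candidate string $\hat m$, and accepts or rejects. It \emph{errs on} $\hat m$ if it accepts $\hat m\ne m$ or rejects $\hat m=m$.
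\end{definition}

The test may use private coins. We also use two standard facts.
\begin{itemize}
\item At every rate below $c$ there are codes for $W$, encodable and decodable in polynomial time, whose maximal error probability tends to zero~\cite{Forney}.
\item There are absolute constants $A,\delta_0>0$ such that, for all large $\ell$, some polynomial-time map $\phi:\{0,1\}^\ell\to\{\pm1\}^{\ell'}$ with $\ell\le\ell'\le A\ell$ has relative distance at least $\delta_0$~\cite{Justesen}. By padding, $\ell'$ may be taken divisible by any fixed integer once $\ell$ is large.
\end{itemize}
In running times, sampling from a fixed finite distribution counts as one step.

\subsection{Communication Scheme}
\label{sec:scheme}

Assume that the taps are blurred and that~\eqref{eq:weak} holds. Suppose that links have distinct names in $[N]$. Each node knows $N$, $\cut$, James' budgets, the link law and the names of its own links, and needs nothing else. Fix $\delta\in(0,1)$ and put $r=\cut-z_w$. Every packet is divided into a data slot of $\lfloor(1-\delta)n\rfloor$ symbols and a number of tag slots.

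\subsubsection{Data slot}
The message is a matrix $U\in\F_q^{r\times\nu}$, where $\nu=\lfloor(1-\delta)^2cn/\log q\rfloor$. The data slot of each link carries a vector of $\F_q^\nu$ under a channel code for $W$, and the head of the link decodes it. A link $e$ leaving Alice carries $a_eHU$, where $a_e\in\F_q^{1\times\cut}$ and $H\in\F_q^{\cut\times r}$. A link $e$ leaving a relay carries $\sum_f a_{ef}p_f$, where $p_f$ is the vector decoded from the incoming link $f$. Lemma~\ref{lem:list} fixes $q$ and these coefficients, independently of $n$.

\subsubsection{Tag slots}
A \emph{route} is a nonempty sequence $\pi=(e_1,\dots,e_h)$ of distinct names. The remaining symbols are divided equally into one slot for each route. The slot of $\pi$ is used, on the links named in $\pi$, for the $h$-link tag of Theorem~\ref{thm:tag}. For this purpose we regard messages as strings of $\ell=r\nu\log q+1$ bits, and reserve one further string $m_0$ as a dummy. The tail of $e_i$ acts as follows.
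\begin{itemize}
\item If $i=1$ and it is Alice, it starts a tag of $m$.
\item If $i>1$ and $e_{i-1}$ is one of its incoming links, it applies step $i$ to what arrived in that slot.
\item Otherwise it privately simulates the first $i-1$ links of a tag of $m_0$, and then applies step $i$.
\end{itemize}
Different slots use independent coins, and unused slots carry a fixed symbol.

\subsubsection{Decoder}
Bob stacks his decoded data vectors into a matrix $\Yd$. His \emph{list} consists of the matrices $D\Yd$, where $D$ ranges over all matrices over $\F_q$ with $r$ rows. It has at most $q^{rN}$ entries. For each route that ends in one of his incoming links, he runs the test on each entry. An entry is \emph{supported} if no set of at most $z_{ro}+z_w$ names meets all the routes that accept it. This rule is modeled on that of Dolev~\cite{Dolev}. Bob outputs the supported entry if there is exactly one.

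\subsection{Error Event}

A \emph{Type-I error} occurs if $m$ is missing from the list or is not supported. A \emph{Type-II error} occurs if some other entry is supported. If neither occurs, Bob decodes correctly.

\subsection{Main results}

Let $\cN_\parallel$ consist of $\cut$ disjoint paths from Alice to Bob, each with two links.

\begin{theorem}
\label{thm:main}
Let $\cN$ be any network with min-cut $\cut$, in the model of Section~\ref{sec:model}.
\begin{enumerate}
\item[(a)] If the taps are blurred and $\cut>z_{ro}+2z_w$, then
\[
\rate^*(\cN)=(\cut-z_w)\,c .
\]
For suitable $\delta$, any smaller rate is achieved by the scheme of Section~\ref{sec:scheme}. For fixed $N$, link law and $\delta$, it runs in time polynomial in $n$.
\item[(b)] In all cases $\rate^*(\cN)\ge(\cut-2z_w)^+c$. If the taps are sharp or $\cut\le z_{ro}+2z_w$, equality holds for $\cN=\cN_\parallel$.
\end{enumerate}
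\end{theorem}

\begin{corollary}
\label{cor:families}
In each of the following two families, every tap is either blurred or sharp.
\begin{enumerate}
\item[(i)] \emph{Independent noises:} $P(y,z|x)=W(y|x)V(z|x)$. The tap is blurred if and only if there are $x,x',z$ with $W(\cdot|x)\ne W(\cdot|x')$ and $V(z|x)V(z|x')>0$.
\item[(ii)] \emph{Binary correlated noises:} $X$ is a sign, $Y=X\zeta$ and $Z=X\zeta'$, where the pair of signs $(\zeta,\zeta')$ is independent of $X$ and satisfies $\rho:=\E\zeta>0$, $\beta:=\E\zeta'\ge0$ and $\alpha:=\E\zeta\zeta'\ge0$. The tap is blurred if and only if $\rho>\alpha\beta$.
\end{enumerate}
For these links, the minimum over networks with min-cut $\cut$ is therefore
\[
\min_{\cN}\rate^*(\cN)=
\begin{cases}
(\cut-z_w)\,c&\text{if the taps are blurred and }\cut>z_{ro}+2z_w,\\
(\cut-2z_w)^+c&\text{otherwise.}
\end{cases}
\]
\end{corollary}

Case (ii) includes taps that are closer to both ends of the link than the ends are to each other. An example is $\Pr(X\ne Y)=0.1$ and $\Pr(X\ne Z)=\Pr(Y\ne Z)=0.06$, which is blurred.

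Theorem~\ref{thm:main}(a) rests on the following statement about a single path.

\begin{theorem}
\label{thm:tag}
Consider a path of $h$ links with blurred taps, whose laws may differ, and let $\varepsilon>0$. There is $\gamma>0$ such that for all large $\ell$ some tag for $\ell$-bit strings has the following properties.
\begin{enumerate}
\item It uses each link at most $\varepsilon\ell$ times, and its steps and test run in time polynomial in $\ell$.
\item Let any $m$ be tagged without interference. Let $\hat m$ be any function of $m$, of the tap outputs on all $h$ links, and of randomness independent of this run. Then the test errs on $\hat m$ with probability at most $2^{-\gamma\ell}$.
\end{enumerate}
\end{theorem}

For the last result, let link $e$ have its own law, with capacity $c_e$, and let the topology be known. Replace James' budgets by a nonempty family $\mathcal A$ of pairs $(\mathcal R,\mathcal W)$ of sets of links. He must keep $\Er\subseteq\mathcal R$ and $\Ew\subseteq\mathcal W$ for some member of $\mathcal A$. A member \emph{spares} a node $v$ if $v$ is Bob or has an outgoing link outside $\mathcal W$.

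\begin{theorem}
\label{thm:general}
Suppose that all taps are blurred. Suppose also that for every node $v$ other than Alice, and all members $(\mathcal R,\mathcal W),(\mathcal R',\mathcal W')\in\mathcal A$ that spare $v$, some path from Alice to $v$ avoids $\mathcal R\cup\mathcal W\cup\mathcal W'$. Then the capacity is the erasure bound
\[
\min_{(\mathcal R,\mathcal W)\in\mathcal A}\operatorname{mincut}(\cN\setminus\mathcal W),
\]
where link $e$ has weight $c_e$.
\end{theorem}

For instance, let James corrupt up to $z$ relays, reading all their links and overwriting their outgoing ones. The connectivity condition then holds if no node can be separated from Alice by deleting at most $2z$ other relays.

\begin{remark}
The links of~\cite{LBJZ} are the case $Y=X$ with constant $Z$, which is blurred. There, James is shown in advance what his read links would carry without jamming. For noiseless links our proof applies unchanged to that model. It thus gives codes that are polynomial in $n$ throughout the regime~\eqref{eq:weak}, where~\cite{LBJZ} decodes by exhaustive search. In exchange we use private coins, link names and the bound $N$.
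\end{remark}

\section{Analysis}
\label{sec:analysis}

We prove Theorem~\ref{thm:tag} first and deduce the achievability part of Theorem~\ref{thm:main}. The converse, Corollary~\ref{cor:families} and Theorem~\ref{thm:general} follow.

\subsection{Sketch of the achievability proof}

Suppose Alice sent a hash key and a hash value in a form that Bob could decode. James could decode them too, and would then pick a false message with the same hash. So Bob must be able to use the tag without decoding it.

Consider one binary link with independent tap noise, and $M$ signs $b_1,\dots,b_M$. Fix subsets $S_1,\dots,S_M$ of a block of $O(\log M)$ positions, pairwise far apart. Alice picks $J\in[M]$ at random and sends a random block whose parity on $S_J$ is $b_J$. Bob computes the parities on \emph{all} the subsets. His $j$-th parity has mean $\lambda b_j$, where $\lambda$ is tiny but positive. James' tap damps long parities exponentially, and the link noise then damps them by the same factor that it applies to the signal. So the part of Bob's parity that James can predict is, on average, small even compared with $\lambda$. In other words, $M$ signs have been squeezed into $O(\log M)$ symbols, and Bob's estimates remain almost unbiased \emph{conditionally on James' view}.

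Alice applies this to an error-correcting encoding of her message, block by block. Bob correlates his estimates with the encoding of a candidate. Given James' view the candidate is fixed, so the noise averages out. The principle that a query cannot overfit noise that its author cannot predict is familiar from adaptive data analysis~\cite{Dwork}.

Two further ideas are needed. First, a relay cannot simply forward what it hears, because the next tap would expose the noise of the previous link. Instead it encodes its $M$ estimates again, with a scheme whose errors are small compared with the previous gain $\lambda$. Second, with correlated noises James may know which blocks carry most of the signal. Then he need only imitate the message on those blocks. A central-limit construction evens out the signal so that this does not happen.

\subsection{Detailed proof of the achievability}

\subsubsection{One link}
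Put $\tau=1/64$. We first turn a block of link uses into a well-behaved binary link.

\begin{lemma}
\label{lem:binary}
If the tap is blurred, there are an integer $k_0$, a randomized map from a sign $B$ to $\mathcal X^{k_0}$, and a randomized map from $\mathcal Y^{k_0}$ to a sign $B'$ with the following property. If $B$ is uniform and $Z$ is the tap output on the block, then $\rho:=\E[BB']$ is positive and
\begin{equation}
\|\E[B|Z]\|\le\tau,\qquad \|\E[B'|Z]\|\le\tau\rho,\qquad \|\E[BB'|Z]\|\le2\rho. \label{eq:binary}
\end{equation}
\end{lemma}

\begin{proof}
Subtracting a constant from $g$ preserves~\eqref{eq:blurred}. So we may assume that $\E g=0$ and that $f=\E[g|X^k]$ has $\|f\|=1$. Then $\E[fg]=1$ and $\|\E[g|Z^k]\|<1$. Also $\|\E[f|Z^k]\|<1$. Otherwise $f$ would be a function of $Z^k$, and $1=\E[fg]\le\|\E[g|Z^k]\|$.

Replace $f$ and $g$ by their products over several independent blocks. This raises both conditional norms to a high power. Then replace them by $(f_1-f_2)/\sqrt2$ and $(g_1-g_2)/\sqrt2$, formed from two independent copies. This preserves the norms and makes the law of $f$ symmetric. With $\sigma=\tau/10$, we obtain a block, a function $f$ of its input and a function $g$ of its output such that
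\[
\E f=\E g=0,\qquad \|f\|=\E[fg]=1,\qquad \|\E[f|\text{tap}]\|\le\sigma,\qquad\|\E[g|\text{tap}]\|\le\sigma .
\]

Take $t$ independent copies, with joint tap output $Z$, and put
\[
F=t^{-1/2}\sum_{i}f_i,\qquad G=t^{-1/2}\sum_i g_i,\qquad \bar F=\E[F|Z],\qquad\bar G=\E[G|Z].
\]
Then $\|\bar F\|,\|\bar G\|\le\sigma$. Draw a sign $B$ from the input, with conditional mean $\sin F$. It is uniform because $F$ is symmetric. The encoder samples the input from its conditional law given $B$. Draw $B'$ from the output, with conditional mean $G/\Gamma$, where $\Gamma=\max|G|$. Thus
\[
\E[B|Z]=\E[\sin F|Z],\qquad \Gamma\,\E[B'|Z]=\bar G,\qquad\Gamma\,\E[BB'|Z]=\E[G\sin F|Z].
\]
Given $Z$, the pairs $(f_i,g_i)$ are independent and bounded. The constants in $O(\cdot)$ below depend on neither $t$ nor $Z$.

We argue as in Stein's identity. Put $F_i=F-t^{-1/2}f_i$ and $\kappa_i=\operatorname{Cov}(f_i,g_i\mid Z)$. Since $\sin F=\sin F_i+t^{-1/2}f_i\cos F_i+O(1/t)$,
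\[
\E\big[(g_i-\E[g_i|Z])\sin F\,\big|\,Z\big]=t^{-1/2}\kappa_i\,\E[\cos F_i|Z]+O(1/t).
\]
Sum over $i$ and use $\cos F_i=\cos F+O(t^{-1/2})$ to get
\begin{equation}
\E[(G-\bar G)\sin F\mid Z]=\Big(\frac1t\sum_i\kappa_i\Big)\E[\cos F|Z]+O(t^{-1/2}). \label{eq:stein}
\end{equation}
The $\kappa_i$ are i.i.d.\ and bounded, and $|\E\kappa_i|\le1+\sigma^2$. Hence
\[
\|\E[G\sin F|Z]\|\le\sigma+1+\sigma^2+O(t^{-1/2}).
\]
The same expansion without conditioning gives $\Gamma\rho=\E[G\sin F]=\E\cos F+O(t^{-1/2})$. This tends to $e^{-1/2}$ by the central limit theorem. As $1+\sigma+\sigma^2<2e^{-1/2}$ and $\sigma<\tau e^{-1/2}$, the last two bounds in~\eqref{eq:binary} hold for large $t$.

Finally, the conditional characteristic function of $F-\bar F$ at $1$ is a product of $t$ factors of modulus at most one. For large $t$, each is within $O(t^{-3/2})$ of a number in $[0,1]$. Its imaginary part $\E[\sin(F-\bar F)|Z]$ is therefore $O(t^{-1/2})$. Since $|\sin F-\sin(F-\bar F)|\le|\bar F|$, we get $\|\E[B|Z]\|\le\sigma+O(t^{-1/2})\le\tau$ for large $t$.
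\end{proof}

The next lemma is the compression step. It hides a bit in a parity, as in coset coding~\cite{OW}, but the parity itself is chosen at random from exponentially many.

\begin{lemma}
\label{lem:compress}
Suppose the tap is blurred, and let $\eta>0$. For every sufficiently large power $M$ of $16$, there are a scheme that uses the link at most $\eta M$ times, a gain $\lambda\in(0,1]$ and a distribution $Q$ on tap outputs with the following property. The scheme encodes any $b\in\{\pm1\}^M$, the receiver outputs $\hat B\in\{\pm1\}^M$, and for all $b$ and $j$,
\begin{equation}
\sum_z\big|\Pr(z|b)-Q(z)\big|\le\eta,\qquad
\sum_z\big|\E[\hat B_j\one_z|b]-\lambda b_jQ(z)\big|\le\eta\lambda. \label{eq:compress}
\end{equation}
\end{lemma}

\begin{proof}
Let $M=16^w$. A word in $[1024]^w$ has at most $2^w1024^{w/2}=64^w$ words at Hamming distance less than $w/2$. A greedy choice thus gives $M$ words at pairwise distance at least $w/2$. Their graphs are subsets $S_1,\dots,S_M$ of $[w]\times[1024]$ with
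\[
|S_j|=w,\qquad |S_j\setminus S_l|=|S_l\setminus S_j|\ge w/2\quad(j\ne l).
\]
For a vector $x$ indexed by $[w]\times[1024]$, write $x_S=\prod_{i\in S}x_i$.

\emph{One round.} The sender picks $J\in[M]$ uniformly, and then picks $1024w$ signs $B=(B_i)$ uniformly subject to $B_{S_J}=b_J$. She sends each sign by Lemma~\ref{lem:binary}, and the receiver obtains $B'=(B'_i)$. Relative to uniform signs, the law of $B$ has density
\[
1+\frac1M\sum_l b_lB_{S_l}.
\]
Let $Q_0$ be the law of the tap output of the round under uniform signs. Under this law define
\[
\alpha_i=\E[B'_i|Z],\qquad\beta_i=\E[B_i|Z],\qquad\gamma_i=\E[B_iB_i'|Z].
\]
The triples $(\alpha_i,\beta_i,\gamma_i)$ are independent under $Q_0$, and their norms obey~\eqref{eq:binary}. The true law $P_b$ of the tap output satisfies $P_b=Q_0\cdot(1+\frac1M\sum_lb_l\beta_{S_l})$, so
\begin{equation}
\|P_b-Q_0\|_1\le\tau^w=64^{-w}. \label{eq:leak}
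\end{equation}
Likewise, $\Phi_j(z):=\E[B'_{S_j}\one_z|b]$ is given by
\[
\Phi_j=Q_0\cdot\Big(\frac{b_j}{M}\gamma_{S_j}+\alpha_{S_j}+\frac1M\sum_{l\ne j}b_l\,\gamma_{S_j\cap S_l}\,\alpha_{S_j\setminus S_l}\,\beta_{S_l\setminus S_j}\Big).
\]
Under $Q_0$, the term $\alpha_{S_j}$ has norm at most $(\tau\rho)^w$. With $d=|S_j\setminus S_l|\ge w/2$, the $l$-th summand has norm at most $(2\rho)^{w-d}(\tau\rho)^d\tau^d\le(2\tau\rho)^w$. Put $\lambda=\rho^w/M$ and $\theta_j=\gamma_{S_j}/\rho^w$. Since $(2\tau\rho)^w=2^{-w}\lambda$,
\begin{equation}
\|\Phi_j-\lambda b_j\theta_jQ_0\|_1\le2\cdot2^{-w}\lambda,\qquad \E_{Q_0}\theta_j=1,\qquad\E_{Q_0}\theta_j^2\le4^w. \label{eq:round}
\end{equation}

\emph{Repetition.} The scheme runs $K=8^w$ independent rounds with the same $b$. The receiver picks one round uniformly and outputs its parities $\hat B_j=B'_{S_j}$. Put $Q=Q_0^{\otimes K}$. By~\eqref{eq:leak}, the first sum in~\eqref{eq:compress} is at most $K64^{-w}=8^{-w}$. For the second, write $z=(z_1,\dots,z_K)$, so that
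\[
\E[\hat B_j\one_z|b]=\frac1K\sum_{s=1}^K\Phi_j(z_s)\prod_{s'\ne s}P_b(z_{s'}).
\]
We change this expression in three steps and bound each change in $\|\cdot\|_1$.
\begin{itemize}
\item Replace $\Phi_j$ by $\lambda b_j\theta_jQ_0$. This costs at most $2\cdot2^{-w}\lambda$.
\item Replace every $P_b$ by $Q_0$. This costs at most $\lambda\,\E_{Q_0}|\theta_j|\cdot8^{-w}\le4^{-w}\lambda$, and leaves $\lambda b_jQ(z)\cdot\frac1K\sum_s\theta_j(z_s)$.
\item Replace the average of the $\theta_j(z_s)$ by $1$. By~\eqref{eq:round} this costs at most $\lambda\sqrt{4^w/K}=2^{-w/2}\lambda$.
\end{itemize}
The second sum in~\eqref{eq:compress} is thus at most $4\cdot2^{-w/2}\lambda$. The link is used $1024\,wk_0\,8^w=(1024\,wk_0\,2^{-w})M$ times. All three requirements hold once $w$ is large.
\end{proof}

\subsubsection{Crossing relays}

\begin{lemma}
\label{lem:path}
Consider a path of $h$ links with blurred taps, and let $\eta>0$. There are a power $M$ of $16$, a gain $\lambda\in(0,1]$ and a scheme that uses each link at most $\eta M$ times, with the following property. The first node encodes any $b\in\{\pm1\}^M$, each relay acts only on what it receives, and the last node outputs $\hat B\in\{\pm1\}^M$. If $Z$ is the tap output on the whole path, then for all $b$ and $j$,
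\begin{equation}
\E\,\big|\E[\hat B_j|Z]-\lambda b_j\big|\le\eta\lambda. \label{eq:path}
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $h$. For $h=0$, take $M=\lambda=1$ and $\hat B=b$. For $h\ge1$, take a scheme for the first $h-1$ links with accuracy $\eta_1=\eta/2$, size $M_1$ and gain $\lambda_1$. Apply Lemma~\ref{lem:compress} to the last link with accuracy $\eta_2=\eta\lambda_1/4$ and some size $M\ge M_1$. Let $\lambda_2$ be its gain and $Q$ its reference distribution.

Run $M/M_1$ independent copies of the first scheme side by side. They give the tail of the last link a string $\tilde B\in\{\pm1\}^M$, and give James a tap output $Z_1$. By independence of the copies, each $\tilde B_j$ still satisfies~\eqref{eq:path}, with $Z_1,\lambda_1,\eta_1$. The tail sends $\tilde B$ by the second scheme, which produces $\hat B$ and a tap output $Z_2$.

Given $\tilde B$, the pair $(\hat B,Z_2)$ is independent of $Z_1$. Averaging~\eqref{eq:compress} over $(\tilde B,Z_1)$ gives the first and third of the following bounds, and the induction hypothesis gives the second:
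\begin{align*}
\sum_{z_1,z_2}\big|\E[\hat B_j\one_{z_1,z_2}]-\lambda_2\E[\tilde B_j\one_{z_1}]Q(z_2)\big|&\le\eta_2\lambda_2,\\
\sum_{z_1,z_2}\big|\E[\tilde B_j\one_{z_1}]-\lambda_1b_j\Pr(z_1)\big|\,Q(z_2)&\le\eta_1\lambda_1,\\
\sum_{z_1,z_2}\big|\Pr(z_1)Q(z_2)-\Pr(z_1,z_2)\big|&\le\eta_2 .
\end{align*}
Put $\lambda=\lambda_1\lambda_2$. The left side of~\eqref{eq:path} equals $\sum_z|\E[\hat B_j\one_z]-\lambda b_j\Pr(z)|$. By the triangle inequality it is at most
\[
\eta_2\lambda_2+\eta_1\lambda+\eta_2\lambda\le\Big(\frac\eta4+\frac\eta2+\frac\eta4\Big)\lambda .
\]
Each link is used at most $\max\{\eta_1,\eta_2\}M\le\eta M$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tag}]
Apply Lemma~\ref{lem:path} with $\eta=\min\{\varepsilon/A,\delta_0/4\}$. Take the code $\phi$ with length $\ell'=LM$. Cut $\phi(m)$ into $L$ blocks and send each by an independent copy of the scheme. Each link is used at most $\eta\ell'\le\varepsilon\ell$ times, and each block takes constant time. The last node assembles $\hat B\in\{\pm1\}^{\ell'}$, and accepts $\hat m$ if and only if
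\[
\langle\phi(\hat m),\hat B\rangle\ge(1-\delta_0)\lambda\ell'.
\]

Fix $m$ and the independent randomness, so that $\hat m$ is a function of the tap output $Z$. Put $\bar B=\E[\hat B|Z]$. The quantity $\|\bar B-\lambda\phi(m)\|_1$ is a sum of $L$ independent terms in $[0,2M]$, one for each block. By~\eqref{eq:path}, each has mean at most $\eta\lambda M$. Hoeffding's inequality~\cite{Hoeffding} gives
\[
\Pr\big(\|\bar B-\lambda\phi(m)\|_1>2\eta\lambda\ell'\big)\le e^{-L\eta^2\lambda^2/2}.
\]
Given $Z$, the candidate $\hat m$ is fixed and the blocks of $\hat B$ are independent. Hoeffding's inequality again gives
\[
\Pr\big(|\langle\phi(\hat m),\hat B-\bar B\rangle|>\eta\lambda\ell'\;\big|\;Z\big)\le2e^{-L\eta^2\lambda^2/2}.
\]
Outside these two events, $\langle\phi(\hat m),\hat B\rangle$ is within $3\eta\lambda\ell'<\delta_0\lambda\ell'$ of $\lambda\langle\phi(\hat m),\phi(m)\rangle$. The latter equals $\lambda\ell'$ if $\hat m=m$, and is at most $(1-2\delta_0)\lambda\ell'$ otherwise. So the test is correct. Since $L\ge\ell/M$, its error probability is exponentially small in $\ell$.
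\end{proof}

\subsubsection{The list}
The next lemma is a standard consequence of algebraic network coding~\cite{KM}. Networks are taken without isolated relays, so only finitely many have names in $[N]$.

\begin{lemma}
\label{lem:list}
Let $r+t\le\cut$. There are a power $q$ of two and coefficients $a_e,a_{ef},H$ with the following property. For every network with names in $[N]$ and min-cut $\cut$, and every set $\mathcal F$ of at most $t$ links, some matrix $D$ satisfies $D\Yd=U$ whenever all links outside $\mathcal F$ deliver their data correctly.
\end{lemma}

\begin{proof}
Let $E_e$ be the vector decoded from link $e$ minus the vector sent on it. Then
\[
\Yd=THU+\sum_{e\in\mathcal F}v_eE_e,
\]
where the matrix $T$ has $\cut$ columns, and $T$ and the column vectors $v_e$ are polynomials in the $a_e$ and $a_{ef}$. Routing along $\cut$ disjoint paths shows that some $\cut\times\cut$ minor of $T$ is a nonzero polynomial over $\F_2$. For large $q$, one choice of coefficients therefore makes $T$ injective in all the networks.

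Each subspace $\mathcal K=\{x\in\F_q^{\cut}:Tx\in\operatorname{span}(v_e:e\in\mathcal F)\}$ then has dimension at most $t$. Take $q$ also larger than the number of pairs of a network and a set $\mathcal F$. Choose the $r$ columns of $H$ in turn, each outside the sum of every $\mathcal K$ with the span of the earlier columns. This is possible because fewer than $q$ proper subspaces cannot cover $\F_q^{\cut}$. Now $TH$ is injective modulo $\operatorname{span}(v_e:e\in\mathcal F)$. Hence some $D$ has $DTH=I$ and $Dv_e=0$ for all $e\in\mathcal F$.
\end{proof}

We use the lemma with $t=z_w$. The number of routes does not depend on $n$, and $\ell=\Theta(n)$. So Theorem~\ref{thm:tag}, with $\varepsilon$ small enough, supplies tags that fit in their slots. Let $\gamma$ be the least of their exponents.

Consider a route $\pi$ that ends in an incoming link of Bob. Its \emph{live part} is its longest suffix that is a directed path in $\cN$. If $\pi$ is a path from Alice to Bob, its slot carries a tag of $m$. Otherwise the live part completes a tag of $m_0$.

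\begin{lemma}
\label{lem:isolate}
Fix such a route $\pi$, a matrix $D$, a message and a strategy of James. Each of the following events has probability at most $2^{-\gamma\ell}$.
\begin{enumerate}
\item No link of the live part is overwritten, and the test of $\pi$ rejects the string that $\pi$ carries.
\item No link of the live part is touched, and the test of $\pi$ errs on $D\Yd$.
\end{enumerate}
\end{lemma}

\begin{proof}
Represent each use of a link as a function of its input and of an independent random variable. Let $\omega_\pi$ collect the coins and noise of the slot of $\pi$ along the live part, including any simulated prefix and Bob's coins for this test. Let $\omega'$ collect all other randomness, including that of James. The two are independent. Driving the tag by $\omega_\pi$ without interference defines a \emph{reference run}, with tap output $Z_\pi$.

If no link of the live part is overwritten, the actual run of the slot is the reference run. The first claim follows from Theorem~\ref{thm:tag}.

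For the second claim, observe that no relay uses this slot for any other purpose. Until James touches the live part, the slot affects the rest of the execution only through $Z_\pi$. So, knowing only $(m,Z_\pi,\omega')$, one can simulate the rest of the execution up to that moment. Let $\hat m=D\Yd$ if the moment never comes, and let $\hat m$ be arbitrary otherwise. Then $\hat m$ is a function of $(m,Z_\pi,\omega')$. On the event in question, the test of the reference run errs on $\hat m$. Theorem~\ref{thm:tag} bounds the probability of this.
\end{proof}

There are boundedly many pairs $(\pi,D)$. Moreover, whatever vector is sent in a data slot, the head decodes it correctly with probability tending to one unless the link is overwritten. So, with probability tending to one uniformly in the message and in James' strategy, no event of Lemma~\ref{lem:isolate} occurs and all links outside $\Ew$ deliver their data correctly. Assume this from now on.

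\subsubsection{Type-I Error}
By Lemma~\ref{lem:list} with $\mathcal F=\Ew$, the message is on the list. Take any set of at most $z_{ro}+z_w$ names. Together with $\Ew$, it accounts for at most $z_{ro}+2z_w<\cut$ links. Some path from Alice to Bob avoids them all, and the route of this path accepts $m$. Hence $m$ is supported.

\subsubsection{Type-II Error}
Let $\hat m\ne m$ be on the list. It also differs from $m_0$. Any route that accepts it has erred, and therefore contains a touched link. The at most $z_{ro}+z_w$ names of $\Er\cup\Ew$ thus meet all the routes that accept $\hat m$. Hence $\hat m$ is not supported.

Bob therefore decodes correctly. The rate tends to $(1-\delta)^2(\cut-z_w)c$ as $n$ grows, and $\delta$ is arbitrary. The numbers of routes and of list entries do not depend on $n$, so the running time is polynomial in $n$. This proves achievability in Theorem~\ref{thm:main}(a).

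For the lower bound in (b) we may assume $\cut>2z_w$. Use the data slot alone, with $r=\cut-2z_w$ and $t=2z_w$, and let Bob know the topology. Suppose two messages explain the same $\Yd$ by errors on at most $z_w$ links each. Their difference explains the zero matrix by errors on at most $2z_w$ links, so it vanishes by Lemma~\ref{lem:list}. Bob can thus decode uniquely, as in~\cite{CY}.

\subsection{Converse}
\label{sec:converse}

Let $m$ be uniform. For the upper bound in (a), James overwrites $z_w$ links of a minimum cut with constants. Condition on the coins of the nodes on Bob's side of the cut, and on the noise of the links within that side. Bob's view is then a function of the outputs of the other $\cut-z_w$ links of the cut. Take these in order of transmission. Each output depends on the past only through its own input, so it adds at most $nc$ bits of information about $m$. Fano's inequality gives $\rate^*(\cN)\le(\cut-z_w)c$.

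For equality in (b), we adapt the symmetrization attack of~\cite{Zhang}. Put $d=(\cut-2z_w)^+$. Divide the paths of $\cN_\parallel$ into a group of $d$ paths and two groups of at most $z_w$ paths each. Let $Y_0,Y_1,Y_2$ be the outputs of the second links of the three groups when nothing is overwritten. James lets all relays transmit, and before any delivery to Bob he forms a variable $T$.
\begin{itemize}
\item If $\cut\le z_{ro}+2z_w$, then $d\le z_{ro}$, and he reads $T=Y_0$.
\item If the taps are sharp, $T$ is the degraded tap output $\tilde Z$ on the second links of the first group.
\end{itemize}
In both cases $Y_0$ is independent of $(m,Y_1,Y_2)$ given $T$. Also $T$ depends on $m$ only through the outputs of the $d$ first links of that group, so $I(m;T)\le dnc$.

James samples a fresh triple $(m',Y_1',Y_2')$ from the conditional law of $(m,Y_1,Y_2)$ given $T$. In his first attack he delivers $Y_1'$ in place of $Y_1$. In his second he delivers $Y_2'$ in place of $Y_2$. Given $T$, the two triples are i.i.d.\ and independent of $Y_0$, so they can be exchanged. The error probabilities of the two attacks therefore add up to
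\[
\Pr\big(Dec(Y_0,Y_1',Y_2)\ne m\big)+\Pr\big(Dec(Y_0,Y_1',Y_2)\ne m'\big)\ge\Pr(m\ne m').
\]
Since $m'$ is generated from $T$, Fano's inequality gives $\Pr(m\ne m')\ge1-(dnc+1)/(n\rate)$. For $\rate>dc$ this stays bounded away from zero as $n$ grows. For any fixed $n$ and $\rate>dc$, we have $H(m|T)\ge n(\rate-dc)>0$, so it is bounded away from zero there too. Hence $\rate^*(\cN_\parallel)\le dc$, which completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
Alice's coins cannot be dispensed with in general. If her encoder is deterministic, James knows her inputs to the first group of paths and can take them as $T$. The same argument then limits the rate on $\cN_\parallel$ to $(\cut-2z_w)^+\log|\mathcal X|$. For $\cut=2z_w+1$ and large $z_w$, this is below $(\cut-z_w)c$.
\end{remark}

\subsection{Classification of taps}

We prove Corollary~\ref{cor:families}. No tap is both blurred and sharp, by Theorem~\ref{thm:main} with $\cut=3$, $z_w=1$ and $z_{ro}=0$. It therefore suffices to show that each stated condition implies blurredness, and that its failure implies sharpness.

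\subsubsection{Independent noises}
Suppose $x,x',z$ are as stated. Let $X$ be uniform on $\{x,x'\}$, and let $g$ be the indicator of an output $y$ with $W(y|x)\ne W(y|x')$. Then $f=\E[g(Y)|X]$ takes two different values, and both remain possible given $Z=z$. By independence of the noises, $\E[g(Y)|Z]=\E[f|Z]$. Its norm is strictly less than $\|f\|$, so the tap is blurred.

If there are no such $x,x',z$, then all inputs that can produce a given $z$ have the same output law. Call it $W'(\cdot|z)$. The tap is then sharp, with $\tilde Z=Z$.

\subsubsection{Binary correlated noises}
Suppose $\rho\le\alpha\beta$. Let $\tilde Z=Z\zeta''$, where $\zeta''$ is an independent sign with mean $\sqrt{\rho/(\alpha\beta)}$. For uniform $X$, the sign $\tilde Z$ is independent of the noises, and
\[
X=\tilde Z\cdot\zeta'\zeta'',\qquad Y=\tilde Z\cdot\zeta\zeta'\zeta''.
\]
The product of the two signs $\zeta'\zeta''$ and $\zeta\zeta'\zeta''$ has mean $\rho$, which is also the product of their means. They are therefore independent. So $X$ and $Y$ are independent given $\tilde Z$, and the tap is sharp.

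Suppose $\rho>\alpha\beta$. If $\alpha<\rho$, then a uniform $X$ and $g(y)=y$ satisfy~\eqref{eq:blurred}. So assume $\alpha\ge\rho$, which forces $\beta<1$. The variable $\xi=\E[\zeta|\zeta']$ has mean $\rho$ and variance $v=(\alpha-\rho\beta)^2/(1-\beta^2)>0$. Put $s=(\rho^2+v)^{-1/2}$ and $\rho'=s\rho<1$. Then
\[
\rho'>\beta\iff\rho(1-\beta^2)>\beta(\alpha-\rho\beta)\iff\rho>\alpha\beta,
\]
so $\rho'>\beta$.

As in advantage distillation~\cite{Maurer}, let the input repeat a uniform sign $B$ an odd number $k$ of times. Let $\mu$ be the multilinear polynomial that agrees with majority on $\{\pm1\}^k$, and put $g(y)=\mu(sy)$. Since $\mu$ is multilinear and odd,
\[
\psi:=\E[g(Y^k)\mid B,Z^k]=B\,\mu(s\xi_1,\dots,s\xi_k).
\]
Let $p_k(x)$ be the probability that the majority of $k$ independent signs with mean $x$ is $-1$. The variables $s\xi_i$ are independent, and have the same first two moments as signs with mean $\rho'$. The polynomial $(\mu-1)^2$ has degree at most two in each variable. Hence
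\[
\|\psi-B\|^2=4p_k(\rho').
\]
On the other hand, majority is the best guess of $B$ from $Z^k$. So every function of $Z^k$ is at distance at least $\sqrt{p_k(\beta)}$ from $B$.

For $0\le x<1$ we have $p_k(x)=(1-x^2)^{k/2}e^{o(k)}$. Thus $p_k(\beta)>16p_k(\rho')$ for large $k$, and then
\[
\|\psi-\E[\psi|Z^k]\|\ge\sqrt{p_k(\beta)}-2\sqrt{p_k(\rho')}>2\sqrt{p_k(\rho')}\ge\|\psi-\E[\psi|B]\|.
\]
By Pythagoras' theorem, $\|\E[\psi|B]\|>\|\E[\psi|Z^k]\|$. This is~\eqref{eq:blurred}, and Corollary~\ref{cor:families} follows.

\subsection{Unequal links and corrupted relays}

We prove Theorem~\ref{thm:general}. The upper bound is the cut argument of Section~\ref{sec:converse}, with $\mathcal W$ overwritten by constants. For achievability we follow the verify-and-encode strategy of~\cite{Tian}, with tags in place of keyed hashes.

Fix $\delta\in(0,1)$ and a large integer $\kappa$. Regard link $e$ as $\lfloor\kappa c_e\rfloor$ parallel \emph{unit links}. Let $r$ be the least, over $\mathcal A$, of the min-cut of $\cN\setminus\mathcal W$ counted in unit links. Then $r/\kappa$ tends to the erasure bound as $\kappa$ grows. Fix a large power $q$ of two. The message is $U\in\F_q^{r\times\nu}$, where $\nu=\lfloor(1-\delta)^2n/(\kappa\log q)\rfloor$.

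A unit link carries a pair $(a,p)\in\F_q^r\times\F_q^\nu$, which is \emph{valid} if $p=aU$. For large $n$, all the pairs of a link fit into its data slot under one channel code. For every other node $v$, every path from Alice to $v$ and every $a\in\F_q^r$, Alice sends a tag of $aU$ along that path, in a slot of its own. The number of slots does not depend on $n$, so by Theorem~\ref{thm:tag} they fit in the remaining symbols.

Node $v$ \emph{keeps} a received pair $(a,p)$ if there is a member $(\mathcal R',\mathcal W')$ sparing $v$ such that the tests for $a$ accept $p$ on all paths to $v$ that avoid $\mathcal W'$. On each outgoing unit link, a relay sends a fresh, uniformly random linear combination of the pairs it kept. Alice sends uniformly random valid pairs. Bob solves for $U$ from the pairs he kept.

Fix a member $(\mathcal R,\mathcal W)$, and consider the event that James stays within it. A tag that ends at $v$ is used only after the candidates at $v$ have been delivered. The proof of Lemma~\ref{lem:isolate} therefore applies to the execution up to that moment. So, outside an event of vanishing probability, the following hold at every node $v$.
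\begin{itemize}
\item Incoming links outside $\mathcal W$ deliver their data correctly.
\item On paths that avoid $\mathcal W$, the test for $a$ accepts $aU$.
\item On paths that avoid $\mathcal R\cup\mathcal W$, the test for $a$ rejects $p$ whenever $(a,p)$ is an invalid received pair.
\end{itemize}
Let $v$ be spared by $(\mathcal R,\mathcal W)$. It keeps every valid pair, with this member as the witness. It keeps no invalid pair, because for each possible witness some path avoids $\mathcal R\cup\mathcal W\cup\mathcal W'$.

It remains to check that Bob has full rank. Fix $r$ disjoint paths of unit links from Alice to Bob that avoid $\mathcal W$. All nodes on them are spared. Start with one standard basis vector for each path, and follow the transmissions in order, replacing the vector of a path by the header $a$ just sent on it. Each new header is uniform in a subspace that contains the vector it replaces. If the $r$ current vectors are independent, they thus remain so with probability $1-1/q$, whatever James has done before. The probability of losing rank is at most the number of unit links divided by $q$.

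Sum over the members of $\mathcal A$, and take first $q$ and then $n$ large. The error probability becomes arbitrarily small, at a rate tending to $(1-\delta)^2r/\kappa$. Letting $\delta\to0$ and $\kappa\to\infty$ proves Theorem~\ref{thm:general}.

\begin{thebibliography}{99}

\bibitem{ACLY}
R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, 2000.

\bibitem{KM}
R.~Koetter and M.~M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol.~11, no.~5, 2003.

\bibitem{Ho}
T.~Ho, M.~M\'edard, R.~Koetter, D.~R. Karger, M.~Effros, J.~Shi, and B.~Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~10, 2006.

\bibitem{CY}
R.~W. Yeung and N.~Cai, ``Network error correction, I and II,'' \emph{Commun. Inf. Syst.}, vol.~6, no.~1, 2006.

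\bibitem{KK}
R.~Koetter and F.~R. Kschischang, ``Coding for errors and erasures in random network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~8, 2008.

\bibitem{BEH}
M.~Bakshi, M.~Effros, and T.~Ho, ``On equivalence for networks of noisy channels under Byzantine attacks,'' in \emph{Proc. IEEE ISIT}, 2011.

\bibitem{Jaggi}
S.~Jaggi, M.~Langberg, S.~Katti, T.~Ho, D.~Katabi, M.~M\'edard, and M.~Effros, ``Resilient network coding in the presence of Byzantine adversaries,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~6, 2008.

\bibitem{Yao}
H.~Yao, D.~Silva, S.~Jaggi, and M.~Langberg, ``Network codes resilient to jamming and eavesdropping,'' \emph{IEEE/ACM Trans. Netw.}, vol.~22, no.~6, 2014.

\bibitem{Zhang}
Q.~Zhang, S.~Kadhe, M.~Bakshi, S.~Jaggi, and A.~Sprintson, ``Talking reliably, secretly, and efficiently: A `complete' characterization,'' in \emph{Proc. IEEE ITW}, 2015.

\bibitem{LBJZ}
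S.~Li, R.~Bitar, S.~Jaggi, and Y.~Zhang, ``Network coding with myopic adversaries,'' arXiv:2102.09885, 2021.

\bibitem{DJL}
B.~K. Dey, S.~Jaggi, and M.~Langberg, ``Sufficiently myopic adversaries are blind,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~9, 2019.

\bibitem{Sarwate}
A.~D. Sarwate, ``Coding against myopic adversaries,'' in \emph{Proc. IEEE ITW}, 2010.

\bibitem{Tian}
P.~Tian, S.~Jaggi, M.~Bakshi, and O.~Kosut, ``Arbitrarily varying networks: Capacity-achieving computationally efficient codes,'' in \emph{Proc. IEEE ISIT}, 2016; arXiv:1605.01834.

\bibitem{Guruswami}
V.~Guruswami, ``List decoding with side information,'' in \emph{Proc. IEEE Conf. Computational Complexity}, 2003.

\bibitem{Langberg}
M.~Langberg, ``Private codes or succinct random codes that are (almost) perfect,'' in \emph{Proc. IEEE FOCS}, 2004.

\bibitem{AD}
R.~Ahlswede and G.~Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, 1989.

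\bibitem{Jiang}
S.~Jiang, ``On the optimality of keyless authentication in a noisy model,'' arXiv:1409.1657, 2014.

\bibitem{Graves}
E.~Graves, A.~Beemer, J.~Kliewer, O.~Kosut, and P.~Yu, ``Keyless authentication for AWGN channels,'' arXiv:2111.06386, 2021.

\bibitem{Bakshi}
M.~Bakshi, A.~Beemer, O.~Kosut, E.~Graves, J.~Kliewer, and P.~Yu, ``Authentication against a myopic adversary,'' arXiv:2001.03593.

\bibitem{MW03}
U.~Maurer and S.~Wolf, ``Secret-key agreement over unauthenticated public channels, Part I: Definitions and a completeness result,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~4, 2003.

\bibitem{SL}
R.~Sayyari and M.~Langberg, ``Secret key-distribution over networks with node-based adversarial errors,'' arXiv:2606.19305, 2026.

\bibitem{MW99}
U.~Maurer and S.~Wolf, ``Unconditionally secure key agreement and the intrinsic conditional information,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~2, 1999.

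\bibitem{Forney}
G.~D. Forney, Jr., \emph{Concatenated Codes}. MIT Press, 1966.

\bibitem{Justesen}
J.~Justesen, ``A class of constructive asymptotically good algebraic codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, no.~5, 1972.

\bibitem{Dolev}
D.~Dolev, ``The Byzantine generals strike again,'' \emph{J. Algorithms}, vol.~3, no.~1, 1982.

\bibitem{Dwork}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth, ``Preserving statistical validity in adaptive data analysis,'' in \emph{Proc. ACM STOC}, 2015.

\bibitem{OW}
L.~H. Ozarow and A.~D. Wyner, ``Wire-tap channel II,'' \emph{AT\&T Bell Lab. Tech. J.}, vol.~63, no.~10, 1984.

\bibitem{Hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, 1963.

\bibitem{Maurer}
U.~Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, 1993.

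\end{thebibliography}

\end{document}
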